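# Sharp Exponential Convergence of Real-Time Dynamic Programming on Stochastic Shortest-Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-Time Dynamic Programming (RTDP) solves Stochastic Shortest-Path (SSP) problems by repeated greedy trials. For monotonic heuristics, Bonet bounded the expected time that RTDP takes to reach the goal, and left open whether the algorithm converges exponentially fast in expectation. Under the same assumptions, we prove that it does, at an explicit rate that cannot be improved in general. We extend his bound to the time needed to reach the goal with an $\epsilon$-accurate value, obtaining a dependence of $\log(1/\epsilon)$ where later analyses give $1/\epsilon$. We also show that exponential convergence in expectation can fail when the heuristic is only admissible.

## 1. Introduction

An SSP problem is a Markov Decision Process in which an agent must reach a goal state at the least expected cost. When the initial state is fixed, only the *relevant* states matter, namely those that an optimal policy can visit. The RTDP algorithm (Barto, Bradtke, & Singh, 1995) exploits this fact. It walks greedily from the initial state to the goal many times, and updates its cost estimates only along these walks, which are called trials.

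The main theorem on RTDP of Bonet (n.d., Theorem 8) bounds the expected length of one trial by $(\Delta+J^*(1))/\underline g$. Here $\Delta$ is the total error of the heuristic, $J^*(1)$ is the optimal cost from the initial state, and $\underline g$ is the least cost of a step. Bonet also asked whether RTDP converges exponentially fast in expectation. The best later analyses that we know of (Efroni, Merlis, Ghavamzadeh, & Mannor, 2019; Efroni, Ghavamzadeh, & Mannor, 2020; Leclère, 2026) concern finite-horizon or discounted problems. They give an error of order $\Delta/N$ after $N$ trials, or $\Delta/\epsilon$ trials for accuracy $\epsilon$.

In this paper we keep the algorithm and Bonet's assumptions, and prove three stronger results.

- The expected time to reach the goal with an $\epsilon$-accurate estimate of $J^*(1)$ is at most $(\Delta+J^*(1)\max\{1,\Psi_\epsilon\})/\underline g$. The explicit quantity $\Psi_\epsilon$ never exceeds $\Delta/\epsilon$, and it grows only logarithmically in $1/\epsilon$. Bonet's bound is the case $\epsilon\ge\Delta$ (Theorem 6).
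- After $N$ trials, the expected total error on the relevant states is at most $\Delta(1-1/K)^N$. The constant $K$ is explicit, and is bounded in terms of the transition probabilities alone (Theorem 7). This answers Bonet's question, and the inequality is sharp (Theorem 9).
- Bonet's $O(1/k)$ bound on the probability that a trial exceeds $k$ steps can be replaced by an exponential bound with the best possible exponent (Theorem 3).

Section 2 fixes the notation. Section 3 proves the convergence results and their tightness. Section 4 shows that monotonicity cannot be dropped, and that the approach to exponential convergence suggested by Bonet cannot succeed. Section 5 discusses related work and open questions.

## 2. Preliminaries

### 2.1 Stochastic Shortest-Path Problems

An SSP has states $1,\dots,n$ and an absorbing, cost-free goal $t$. The initial state is $1$. Each state $i$ has a finite set of controls $U(i)$. Control $u\in U(i)$ costs $g(i,u)$ and leads to $j$ with probability $p(i,u,j)$. Throughout the paper we make Bonet's assumptions:

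- **(A1)** some stationary policy reaches $t$ with probability 1 from every state;
- **(A2)** $g(i,u)>0$ for $i\ne t$;
- **(A3)** $p(i,u,i)=0$ for $i\neq t$.

States that cannot be reached from $1$ play no role, and we delete them. We write $\underline g$ for the least cost outside $t$, and $\underline p$ for the least positive transition probability. All cost vectors vanish at $t$. The dynamic programming operator is
$$(TJ)(i)=\min_{u\in U(i)}\Big\{g(i,u)+\sum_{j=1}^n p(i,u,j)J(j)\Big\}.$$

**Theorem 1 (Bertsekas & Tsitsiklis, 1991)** *Under A1 and A2, the optimal cost vector $J^*$ is finite, $TJ^*=J^*$, and $T^kJ\to J^*$ for every $J$. A stationary policy that attains the minimum in $TJ^*$ is optimal.*

The *monotonic* vectors form the class $\mathcal J=\{J:0\le J\le TJ\}$. Since $T$ preserves order, they are also *admissible*, that is, $0\le J\le J^*$.

A *strategy* is any rule for choosing controls, possibly randomized and history-dependent. If $J\in\mathcal J$, then under any strategy the cost paid so far plus the value of $J$ at the current state is a submartingale. So, for a trajectory $(x_k)$ from a fixed state and an almost surely finite stopping time $\rho$,
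$$J(x_0)\le E\big[\text{cost paid before }\rho+J(x_\rho)\big].\tag{1}$$
By A2, a strategy of finite expected cost reaches $t$ almost surely. Hence (1) with $J=J^*$ shows that no strategy costs less than $J^*$.

Let $B=\max_iJ^*(i)$. The *gap* of a control is
$$A(i,u)=g(i,u)+\sum_jp(i,u,j)J^*(j)-J^*(i)\ \ge 0,$$
and the control is *optimal* if its gap is zero. The set $S^*$ of *relevant* states consists of state $1$ and the non-goal states that can be reached from it by optimal controls.

### 2.2 Real-Time Dynamic Programming

RTDP starts from a heuristic $J_0=h$ and the state $X_0=Y_0=1$. Step $k=0,1,\dots$ has three parts.

1. Choose a control $U_k$ that attains the minimum in $(TJ_k)(X_k)$. Ties may be broken by any rule, possibly randomized, that depends only on the past.
2. Set $J_{k+1}(X_k)=(TJ_k)(X_k)$, and leave the other entries unchanged.
3. Draw $Y_{k+1}$ from $p(X_k,U_k,\cdot)$. If $Y_{k+1}=t$, the trial ends and $X_{k+1}=1$. Otherwise $X_{k+1}=Y_{k+1}$.

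Let $\sigma_N$ be the number of steps in the first $N$ trials. We write
$$e_k=J^*-J_k,\qquad e^{(N)}=e_{\sigma_N},\qquad \Delta=\sum_{i=1}^n e_0(i).$$
If $J_k\in\mathcal J$, then $J_k\le J_{k+1}\le TJ_k\le TJ_{k+1}$. So for $h\in\mathcal J$ all the tables $J_k$ belong to $\mathcal J$, and the errors $e_k$ are nonnegative and nonincreasing.

Let $\mathcal F_k$ be the history up to and including the choice of $U_k$. By A3, the update at $X_k$ does not change the value of any successor. Therefore
$$E\big[J_{k+1}(Y_{k+1})\mid\mathcal F_k\big]=J_{k+1}(X_k)-g(X_k,U_k),\tag{2}$$
or equivalently
$$E\big[e_{k+1}(Y_{k+1})\mid\mathcal F_k\big]=e_{k+1}(X_k)+A(X_k,U_k).\tag{3}$$

The following is the result that we strengthen. Our proofs do not rely on it.

**Theorem 2 (Bonet, n.d., Theorem 8)** *If A1–A3 hold and $h\in\mathcal J$, then*
$$(k+1)P(\sigma_1>k)\le E(\sigma_1)\le \underline g^{-1}\big(\Delta+J^*(1)\big).$$

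## 3. Convergence Results

In this section A1–A3 hold and $h\in\mathcal J$. We first bound the duration of a given number of trials. We then measure the progress made in one trial, and use it to bound the number of trials needed.

### 3.1 Arrival Times

**Theorem 3** *(a) If $M\ge1$ is a stopping time for the sequence of trials, then*
$$E(\sigma_M)\le\underline g^{-1}\big(\Delta+J^*(1)E(M)\big).$$
*(b) Let $N\ge1$ and $D=\Delta+NJ^*(1)$. For every integer $k>D/\underline g$,*
$$P(\sigma_N>k)\le\exp\Big(-\frac{(\sqrt{\underline gk}-\sqrt D)^2}{B}\Big).$$

*Proof:* (a) Let $d_k=J_{k+1}(X_k)-J_k(X_k)\ge0$, so that $\sum_kd_k\le\Delta$. The event $\{k<\sigma_M\}$ belongs to $\mathcal F_k$. Hence, for every integer $r$, equation (2) gives
$$\underline g\,E\min(\sigma_M,r)\le E\sum_{k<\min(\sigma_M,r)}\big(d_k+J_k(X_k)-J_{k+1}(Y_{k+1})\big).$$
Within one trial, whether complete or cut off at time $r$, the differences $J_k(X_k)-J_{k+1}(Y_{k+1})$ telescope to at most $J^*(1)$. At most $M$ trials are involved. Letting $r\to\infty$ proves (a). In particular, every trial ends almost surely.

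(b) Fix $s>0$ and put $\lambda=s/(s+J^*(1))$. Let $m_k$ be the number of trials completed in the first $k$ steps, and define
$$Z_k=\lambda^{m_k}\exp\Big(\frac{\underline gk}{s+B}\Big)\,\frac{s+J_k(X_k)}{\prod_{i=1}^n(s+J_k(i))}.$$
Whether or not $Y_{k+1}=t$, we have
$$\lambda^{m_{k+1}-m_k}\big(s+J_{k+1}(X_{k+1})\big)\le s+J_{k+1}(Y_{k+1}).$$
By (2), the conditional expectation of the right side is at most
$$s+J_{k+1}(X_k)-\underline g\le\big(s+J_{k+1}(X_k)\big)\exp\Big(-\frac{\underline g}{s+B}\Big).$$
The ratio $(s+J(X_k))/\prod_i(s+J(i))$ does not depend on the entry $J(X_k)$, so it is the same for $J=J_k$ and $J=J_{k+1}$. It follows that $E[Z_{k+1}\mid\mathcal F_k]\le Z_k$.

On the event $\{\sigma_N>k\}$ we have $m_k\le N-1$, and so
$$\frac{Z_k}{Z_0}\ge\lambda^N\exp\Big(\frac{\underline gk}{s+B}\Big)\prod_i\frac{s+h(i)}{s+J^*(i)}\ge\exp\Big(\frac{\underline gk}{s+B}-\frac Ds\Big).$$
Markov's inequality with $s=B\sqrt D/(\sqrt{\underline gk}-\sqrt D)$ proves (b). □

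Thus, with probability at least $1-\delta$, a trial takes at most
$$\Big\lceil\underline g^{-1}\Big(\sqrt{\Delta+J^*(1)}+\sqrt{B\ln(1/\delta)}\Big)^2\Big\rceil$$
steps. Applying Theorem 2 to consecutive blocks of steps would instead multiply $\ln(1/\delta)$ by $\Delta$, which can be of order $nB$.

The proof of (b) needs only the inequality "$\le$" in (2). By Bonet's Lemma 3, this inequality also holds for the process that he associates with Value Iteration. So the case $N=1$ strengthens the tail bound of his Theorem 4 as well.

### 3.2 Progress in One Trial

Theorem 2 comes from adding up all changes to the table with equal weights. An exponential rate requires weights that reflect how much each state can affect the initial state. We obtain them from a labelling similar to that of Dijkstra (1959).

For $z\ge0$, let $Q_i(z)$ be the supremum of the probability of visiting $i$, over the strategies from state $1$ whose expected cost is at most $J^*(1)+z$.

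**Definition 1 (Labels)** *Label state $1$ with $\gamma(1)=0$ and $q(1)=1$. While some non-goal state is unlabelled, consider the triples $(i,u,j)$ with $i$ labelled, $j\neq t$ unlabelled and $p(i,u,j)>0$. Choose one that minimizes $\gamma(i)+q(i)A(i,u)$, and label $j$ with*
$$\gamma(j)=\gamma(i)+q(i)A(i,u),\qquad q(j)=Q_j(\gamma(j)).$$

So $\gamma(j)$ is an allowance of extra cost for a detour to $j$, and $q(j)$ is the best chance of visiting $j$ within that allowance. The labels do not depend on $h$, and they are used only in the analysis.

**Lemma 4** *The labels have the following properties.*

*(a) If $J\in\mathcal J$ and $e=J^*-J$, then $q(i)e(i)\le e(1)+\gamma(i)$ for all $i$.*

*(b) If $p(i,u,j)>0$ and $j\ne t$, then $\gamma(j)\le\gamma(i)+q(i)A(i,u)$.*

*(c) The $l$-th state to be labelled has $q\ge\underline p^{\,l-1}>0$.*

*(d) $\gamma(i)=0$ if and only if $i\in S^*$. Hence $q(i)=Q_i(0)$ for relevant $i$.*

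*Proof:* (a) Take a strategy of expected cost at most $J^*(1)+\gamma(i)$. Let $x$ be its probability of visiting $i$, and let $C$ be its expected cost before it first enters $\{i,t\}$. Apply (1) with $J$ up to that time, and with $J^*$ after it. This gives
$$J(1)\le C+xJ(i),\qquad C+xJ^*(i)\le J^*(1)+\gamma(i).\tag{4}$$
Hence $xe(i)\le e(1)+\gamma(i)$. Now take the supremum over $x$.

(b) The values of $\gamma$ are assigned in nondecreasing order, because each step chooses the smallest candidate and creates no smaller one. If $j$ is labelled before $i$, then $\gamma(j)\le\gamma(i)$. Otherwise $(i,u,j)$ was a candidate when $j$ was labelled.

(c) Suppose $j$ is labelled through $(i,u,j)$. Modify the strategy in (a) so that it applies $u$ on its first visit to $i$ and acts optimally afterwards. By (4), its expected cost becomes
$$C+x\big(J^*(i)+A(i,u)\big)\le J^*(1)+\gamma(i)+q(i)A(i,u)=J^*(1)+\gamma(j).$$
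It visits $j$ with probability at least $x\underline p$. So $q(j)\ge q(i)\underline p$, and (c) follows by induction.

(d) Applying (b) along a path of optimal controls shows that $\gamma=0$ on $S^*$. Conversely, suppose $j$ is labelled through $(i,u,j)$ and $\gamma(j)=0$. Then $\gamma(i)=0$, and $A(i,u)=0$ by (c). Induction on the order of labelling gives $j\in S^*$. □

The *loss* $L^{(N)}$ of trial $N$ is the sum of the gaps of the controls applied in it. By telescoping, $E(L^{(N)})$ is the expected cost of that trial minus $J^*(1)$. The next inequality is the central step of the paper.

**Theorem 5** *For every $\theta>0$ with $\theta\ge e_0(1)$,*
$$E\sum_{i=1}^n\frac{e_0(i)-e^{(1)}(i)}{\theta+\gamma(i)}\ \ge\ E\,\frac{e_0(1)+L^{(1)}}{\theta+L^{(1)}}.\tag{5}$$
*In particular, the left side is at least $1$ when $\theta=e_0(1)>0$.*

*Proof:* Put $\ell(i)=\theta+\gamma(i)$ and $\ell(t)=\theta$. For $k\le\sigma_1$, let $L_k=\sum_{l<k}A(X_l,U_l)$ and
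$$W_k=\frac{e_k(Y_k)}{\ell(Y_k)}+\sum_{i=1}^n\frac{e_0(i)-e_k(i)}{\ell(i)}+\frac{\theta-e_0(1)}{\theta+L_k}.$$
We show that this process, stopped at $\sigma_1$, is a submartingale.

Let $k<\sigma_1$, and write $i=X_k=Y_k$, $a=A(i,U_k)$ and $b=e_{k+1}(i)$. By Lemma 4(b), every possible successor $j$ has $\ell(j)\le\ell(i)+q(i)a$. The errors are nonnegative, so (3) gives
$$E\Big[\frac{e_{k+1}(Y_{k+1})}{\ell(Y_{k+1})}\,\Big|\,\mathcal F_k\Big]\ge\frac{b+a}{\ell(i)+q(i)a}=\frac b{\ell(i)}+\frac{a\,\big(\ell(i)-q(i)b\big)}{\ell(i)\big(\ell(i)+q(i)a\big)}.\tag{6}$$
Since $b\le e_0(i)$, Lemma 4(a) gives $\ell(i)-q(i)b\ge\theta-e_0(1)\ge0$. Since $q\le1$, applying Lemma 4(b) along the trial gives $\gamma(i)\le L_k$. Thus
$$\ell(i)\le\theta+L_k,\qquad \ell(i)+q(i)a\le\theta+L_{k+1}.$$
As $a=L_{k+1}-L_k$, the last term of (6) is at least
$$\frac{\theta-e_0(1)}{\theta+L_k}-\frac{\theta-e_0(1)}{\theta+L_{k+1}}.$$
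This is exactly the decrease of the third term of $W$. The second term of $W$ increases by $(e_k(i)-b)/\ell(i)$. Adding the three contributions gives $E[W_{k+1}\mid\mathcal F_k]\ge W_k$.

The process is bounded, $W_0=1$, and $\sigma_1$ is almost surely finite. Hence $E(W_{\sigma_1})\ge1$. The first term of $W_{\sigma_1}$ vanishes, and rearranging gives (5). □

Multiplying (5) by $\theta$ and letting $\theta\to\infty$ gives $\Delta\ge e_0(1)+E(L^{(1)})$. So the expected cost of a trial is at most $\Delta+h(1)$, which implies the expectation bound in Theorem 2. The new results come from taking $\theta$ small.

Every trial starts from a table in $\mathcal J$. Therefore Theorem 5 applies to each trial, conditionally on the earlier ones.

### 3.3 Speed of Convergence

For $\epsilon>0$, let $N_\epsilon=\min\{N\ge0:e^{(N)}(1)\le\epsilon\}$ and $\tau_\epsilon=\sigma_{\max(1,N_\epsilon)}$. Thus $\tau_\epsilon$ is the first time at which RTDP reaches the goal with an $\epsilon$-accurate estimate of $J^*(1)$.

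Let $\psi(z)=z$ for $0\le z\le1$, and $\psi(z)=1+\ln z$ for $z\ge1$. Define
$$\Psi_\epsilon=\sum_{i=1}^n\frac1{q(i)}\,\psi\Big(\frac{q(i)e_0(i)}{\epsilon+\gamma(i)}\Big),$$
$$\kappa=\sum_{i\in S^*}\frac1{q(i)},\qquad K=\kappa+\sum_{i\notin S^*}\min\Big\{\frac1{q(i)},\frac{e_0(i)}{\gamma(i)}\Big\}.$$
All these sums are over non-goal states. By Lemma 4(c), whatever the costs and the heuristic,
$$1\le K\le1+\underline p^{-1}+\dots+\underline p^{-(n-1)}.\tag{7}$$

**Theorem 6** *For every $\epsilon>0$,*
$$E(N_\epsilon)\le\Psi_\epsilon,\qquad E(\tau_\epsilon)\le\underline g^{-1}\big(\Delta+J^*(1)\max\{1,\Psi_\epsilon\}\big).\tag{8}$$
*The expected number of trials $N$ with $e^{(N-1)}(1)+L^{(N)}\ge\epsilon$ is at most $2\Psi_\epsilon$. Moreover, $\Psi_\epsilon\le\Delta/\epsilon$, and for $\epsilon\le e_0(1)$,*
$$\Psi_\epsilon\le\min\Big\{K\Lambda,\ \ \kappa\Lambda+\sum_{i\notin S^*}\frac{e_0(i)}{\gamma(i)}\Big\},\qquad\text{where }\Lambda=1+\ln\frac{e_0(1)}\epsilon.\tag{9}$$

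*Proof:* For a vector $x\ge0$, let $F(x)$ be the sum that defines $\Psi_\epsilon$, with $x$ in place of $e_0$. Then
$$\frac{\partial F}{\partial x(i)}=\frac1{\max\{q(i)x(i),\ \epsilon+\gamma(i)\}}.$$
Consider a trial that changes the error from $e$ to $e'$, and put $\theta=\max\{e(1),\epsilon\}$. By Lemma 4(a), the derivative above is at least $1/(\theta+\gamma(i))$ whenever $0\le x\le e$. Therefore
$$F(e)-F(e')\ge\sum_i\frac{e(i)-e'(i)}{\theta+\gamma(i)}.$$
Apply Theorem 5 and sum over all trials. Since $F\ge0$,
$$\Psi_\epsilon\ge E\sum_{N\ge1}\frac{e^{(N-1)}(1)+L^{(N)}}{\max\{e^{(N-1)}(1),\epsilon\}+L^{(N)}}.$$
The $N$-th term equals $1$ when $N\le N_\epsilon$, and it is at least $1/2$ when its numerator is at least $\epsilon$. This proves both bounds on numbers of trials.

The event $\{N_\epsilon=0\}$ is deterministic, so $E\max(1,N_\epsilon)=\max(1,EN_\epsilon)$. The bound on $E(\tau_\epsilon)$ now follows from Theorem 3(a).

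Since $\psi(z)\le z$, the $i$-th term of $\Psi_\epsilon$ is at most $e_0(i)/(\epsilon+\gamma(i))$. If $\epsilon\le e_0(1)$, then Lemma 4(a) gives
$$\frac{q(i)e_0(i)}{\epsilon+\gamma(i)}\le\frac{e_0(1)+\gamma(i)}{\epsilon+\gamma(i)}\le\frac{e_0(1)}\epsilon,$$
so the same term is also at most $\Lambda/q(i)$. These two estimates and $\Lambda\ge1$ give the remaining claims. □

For $\epsilon\ge\Delta$ we have $\tau_\epsilon=\sigma_1$ and $\Psi_\epsilon\le1$, so (8) reduces to the expectation bound of Theorem 2. As $\epsilon\to0$ we get $E(N_\epsilon)\le\kappa\ln(1/\epsilon)+O(1)$, where only the relevant states enter the leading term.

Taking $\epsilon$ equal to the smallest positive gap shows that the expected number of trials that apply any suboptimal control is finite. By (7) and (9), this bound depends only logarithmically on that gap.

**Theorem 7** *For every $N\ge1$,*
$$E\sum_{i\in S^*}e^{(N)}(i)\ \le\ \Delta\Big(1-\frac1K\Big)^N.$$

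*Proof:* Let $c(i)$ be the contribution of state $i$ to $K$. Thus $c(i)=1/q(i)$ on $S^*$, and $c(i)=\min\{1/q(i),e_0(i)/\gamma(i)\}$ elsewhere. By Lemma 4(a) and $e\le e_0$, every error vector $e$ produced by RTDP satisfies
$$e(i)\le c(i)\big(e(1)+\gamma(i)\big).\tag{10}$$
Let $I=\{i\notin S^*:e_0(i)>0\}$. Then $c>0$ on $I$, while both $c$ and $e$ vanish outside $S^*\cup I$. Define
$$\Phi(e)=\inf_w\ \frac{\sum_iw(i)e(i)}{\prod_iw(i)^{c(i)/K}},\tag{11}$$
where $w$ ranges over the vectors in $(0,1]^n$ that equal $1$ outside $I$. The denominator is at most $1$, and $w\equiv1$ is allowed. Hence
$$\sum_{i\in S^*}e(i)\le\Phi(e)\le\sum_{i=1}^ne(i).$$
It therefore suffices to show that a trial which changes $e$ to $e'$ satisfies, conditionally on the earlier trials,
$$E\,\Phi(e')\le(1-1/K)\,\Phi(e).\tag{12}$$

Let $\theta=e(1)$, and suppose first that $\theta=0$. By (10), $e$ vanishes on $S^*$. With $w=s$ on $I$, the ratio in (11) equals $s^{\kappa/K}\sum_{i\in I}e(i)$, which tends to $0$ with $s$. So $\Phi(e')\le\Phi(e)=0$, and (12) holds.

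Now suppose that $\theta>0$. The ratio is at least $\theta\,w(i)^{-c(i)/K}$ for each $i\in I$, so the infimum is attained at some $w$. Put $m=K^{-1}\sum_iw(i)e(i)$. The derivative of the logarithm of the ratio with respect to $\ln w(i)$ is
$$\frac1K\Big(\frac{w(i)e(i)}m-c(i)\Big).$$
For $i\in I$, the weight $w(i)$ can always be decreased, and it can be increased if it is below $1$. Minimality therefore gives
$$w(i)e(i)\le c(i)m\quad\text{for }i\in I,\text{ with equality if }w(i)<1.\tag{13}$$
Using (10) on $S^*$ and (13) on $I$, we get $Km\le\kappa\theta+(K-\kappa)m$. So $m\le\theta$.

We claim that $w(i)\ge m/(\theta+\gamma(i))$ for every $i$. If $w(i)=1$, this follows from $m\le\theta$. If $w(i)<1$, it follows from
$$c(i)m=w(i)e(i)\le w(i)c(i)\big(\theta+\gamma(i)\big).$$
Theorem 5 now yields $E\sum_iw(i)(e(i)-e'(i))\ge m$, that is,
$$E\sum_iw(i)e'(i)\le\Big(1-\frac1K\Big)\sum_iw(i)e(i).$$
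The same $w$ is allowed in the definition of $\Phi(e')$, and (12) follows. □

Bonet posed his question for the random set $R$ of non-goal states that RTDP visits infinitely often. The next result covers this set, and measures time in single updates.

**Corollary 8** *Almost surely $R\subseteq S^*$. For every $k\ge0$,*
$$E\max_{i\in R}e_k(i)\le E\sum_{i\in S^*}e_k(i)\le2\Delta\exp\Big(-\frac1K\Big(\frac{\underline gk}{4B}-n-1\Big)\Big).$$

*Proof:* By Theorem 6, almost surely only finitely many trials apply a suboptimal control. All other trials stay in $S^*$ until they end. So $R\subseteq S^*$.

Let $x=\underline gk/(4B)$ and $N=\lfloor x\rfloor-n$, so that $N>x-n-1$. If $N\le0$, the bound is trivial. Otherwise
$$\Delta+NJ^*(1)\le(n+N)B\le\underline gk/4,$$
and Theorem 3(b) gives $P(\sigma_N>k)\le\exp(-x)$. On the complementary event, $e_k\le e^{(N)}$. By Theorem 7, the expected sum is at most $\Delta\exp(-N/K)+\Delta\exp(-x)$. Since $K\ge1$, this implies the claim. □

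### 3.4 Tightness of the Bounds

**Theorem 9** *There are SSPs satisfying A1–A3, with heuristics in $\mathcal J$, that have the following properties.*

*(a) For each $n\ge2$ there is a family indexed by $\beta\in(0,1)$, with $K=\kappa=n$ and $e_0(1)=1$, such that as $\beta\to0$,*
$$E\sum_{i\in S^*}e^{(N)}(i)=\Delta\Big(1-\frac1K+o(1)\Big)^N,$$
$$E(N_\epsilon)\ge(1-o(1))(\kappa-1)\ln\frac1\epsilon,\qquad P(\sigma_1>k)\ge\exp\Big(-(1+o(1))\frac{\underline gk}B\Big).$$
*The $o(1)$ terms do not depend on $N$, $k$ or $\epsilon\in(0,1)$.*

*(b) For all $a>0$ and $x\in(0,1)$ there is a problem with a state labelled $(\gamma,q)=(a,x)$, in which $E(N_\epsilon)/\Psi_\epsilon\to1$ as $\epsilon\uparrow1$.*

*(c) For all $n\ge2$ and $0<\underline p\le1/2$ there is a problem with $E\sum_{i\in S^*}e^{(N)}(i)\ge(1-\underline p^{\,n-1})^N$. Hence the bound (7) on the time constant is optimal within a factor of $2$.*

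*Proof:* (a) Use one control per state and unit costs. State $i<n$ leads to $i+1$. State $n$ leads to $t$ with probability $\beta$, and to $1$ with probability $\alpha=1-\beta$. Every trial visits every state, so $K=\kappa=n$. Also $B=J^*(1)=n/\beta$.

Let $s=\alpha^{1/(n-1)}$ and $h(i)=J^*(i)-s^{i-1}\ge0$. An update replaces $e(i)$ by $e(i+1)$ if $i<n$, and replaces $e(n)$ by $\alpha e(1)$. It follows that $h\in\mathcal J$, and that each lap through $1,\dots,n$ multiplies the whole error vector by $s$.

The numbers of laps in different trials are independent copies of a variable $G$ with $P(G=l)=\beta\alpha^{l-1}$ for $l\ge1$. The first claim follows from
$$E(s^G)=\frac{\beta s}{1-\alpha^{n/(n-1)}}\longrightarrow\frac{n-1}n.$$
Accuracy $\epsilon$ requires at least $(n-1)\ln(1/\epsilon)/\ln(1/\alpha)$ laps. By Wald's identity, the expected number of laps in the first $N_\epsilon$ trials is $E(N_\epsilon)/\beta$. This gives the second claim. The third follows from $P(\sigma_1>k)=\alpha^{\lfloor k/n\rfloor}$.

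(b) At state $1$, one control costs $2$ and leads to $t$. Another costs $1$, and leads to state $2$ with probability $x$ and to $t$ otherwise. State $2$ leads to $t$ at cost $(1+a)/x$. Take $h=(1,0)$. Then $e_0=(1,(1+a)/x)$, $\gamma(2)=a$ and $q(2)=x$.

RTDP applies the second control until it has visited state $2$, and the next trial lowers $e(1)$ from $1$ to $0$. So $E(N_\epsilon)=1+1/x$ for $\epsilon<1$. This is the limit of $\Psi_\epsilon$ as $\epsilon\uparrow1$.

(c) Use one control per state, unit costs and $h=0$. State $i<n$ leads to $i+1$ with probability $\underline p$ and to $t$ otherwise, and state $n$ leads to $t$. State $n$ is relevant, and its error is $1$ until it is visited. Each trial visits it with probability $\underline p^{\,n-1}$. The right side of (7) is at most $2\underline p^{-(n-1)}$. □

## 4. Admissible versus Monotonic Heuristics

Admissibility is enough for RTDP to converge almost surely (Barto et al., 1995), so one may ask whether it is also enough for an exponential rate. One may also ask whether the expected cost of the trials converges exponentially fast. Finally, Bonet suggested proving exponential convergence by bounding the expected time that RTDP needs to visit all of $R$. A single example rules out all three possibilities.

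**Theorem 10** *There is an SSP with seven non-goal states satisfying A1–A3, a monotonic heuristic $h$ and an admissible heuristic $h'$, such that the following hold when ties are broken uniformly at random.*

*(a) With $h'$, we have $\sum_NN\,E\,e^{(N)}(1)=\infty$. So the expected error at the initial state is not even $O(N^{-3})$.*

*(b) With $h$, we have $\sum_NN\,E(L^{(N)})=\infty$.*

*(c) With $h$, the time needed to visit every state of $R$ has infinite expectation.*

*Proof:* The problem is given by the following table.

| State | Cost | Successors |
|---|---|---|
| 1, control $u$ | 1 | 2 or 4, each with probability 1/2 |
| 1, control $v$ | 1 | 2 with probability 4/5, 6 with probability 1/5 |
| 2 | 1 | 3 |
| 3 | 1 | 2 or $t$, each with probability 1/2 |
| 4 | 1 | 5 |
| 5 | 1 | 4 or $t$, each with probability 1/2 |
| 6, first control | 4 | $t$ |
| 6, second control | 2 | 7 |
| 7 | 3 | $t$ |

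Here $J^*=(5,4,3,4,3,4,3)$. Both controls at state $1$ are optimal, and the second control at state $6$ has gap $1$. The vector $h=(4,3,\tfrac52,3,\tfrac52,4,2)$ is monotonic. Let $h'$ equal $h$, except that $h'(7)=1$. With either heuristic the errors remain nonnegative.

Initially $e(2)=e(4)=1$, $e(3)=e(5)=1/2$ and $e(6)=0$. A lap through states $2,3$ halves both of their errors, and the same holds for states $4,5$. Hence
$$V_N=\log_2\big(e^{(N)}(2)/e^{(N)}(4)\big)$$
is an integer, and $V_0=0$.

At state $1$, RTDP chooses the control whose successor has the larger expected error. While $e(6)=0$, it compares $(e(2)+e(4))/2$ with $4e(2)/5$. So trial $N+1$ applies $u$ if $V_N\le0$, and $v$ if $V_N\ge1$.

Under $u$, the increment of $V$ is a geometric variable of mean $2$ with an independent fair sign. Such a random walk is almost surely unbounded above. Therefore, while $e(6)=0$, every stay in $\{V\le0\}$ is finite and $v$ keeps being applied. Each application leads to state $6$ with probability $1/5$. So the index $M$ of the first trial that visits state $6$ is almost surely finite.

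Let $\nu=\min\{N:V_N\ge1\}$, so that $M>\nu$. If $E(\nu)$ were finite, Wald's identity would give $0=E(V_\nu)\ge1$. Hence $E(M)=\infty$ with either heuristic.

(a) With $h'$, trial $M$ lowers the estimate at state $6$ to $3$, which makes $e(6)=1$. The next trial updates state $1$ once, at its first step, and gives $e^{(M+1)}(1)\ge1/5$. The sum in (a) is thus at least $E(M)/5$.

(b) With $h$, the two controls at state $6$ are tied in trial $M$. So $E(L^{(N)})\ge P(M=N)/2$, and the sum in (b) is at least $E(M)/2$.

(c) With $h$, we have $e(6)=0$ at all times, so state $6$ belongs to $R$ almost surely. Visiting all of $R$ therefore takes at least $M$ steps. □

## 5. Discussion

RTDP extends the LRTA* algorithm of Korf (1990) to stochastic problems. The idea of bounding the length of a trial by the growth of $\sum_iJ_k(i)$ comes from real-time search (Koenig & Simmons, 1993; Koenig, 2001). Bonet (n.d.) turned it into a submartingale argument for SSPs, and Bonet (2007) bounded the convergence time of Value Iteration. Our Theorem 3(a) is his argument applied across several trials, and the process in Theorem 5 is a weighted version of his.

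Later bounds on the number of trials were first obtained for modified algorithms. Labeled RTDP (Bonet & Geffner, 2003) brings the residuals below $\epsilon$ within $\Delta/\epsilon$ trials. Strehl, Li, and Littman (2006) gave polynomial bounds for a variant of RTDP on discounted problems.

For the unmodified algorithm on finite-horizon problems, Efroni et al. (2019) showed that the expected total update in a trial equals the difference between the value of the policy and its estimate. This is the counterpart of the limit $\theta\to\infty$ in (5). They deduced bounded regret, $O(1/\epsilon)$ trials with an $\epsilon$-suboptimal policy, and a bound on the number of suboptimal trials that is inversely proportional to a gap. Efroni et al. (2020) extended this analysis to lookahead. Leclère (2026) carried it over to stochastic dual dynamic programming, including discounted problems.

For the error at the initial state, these arguments give the bound $\Delta/\epsilon$, which Theorem 6 improves to $\Psi_\epsilon$. For the quality of the trials, the criteria differ. Those works count trials by their conditional expected loss, whereas we count them by their realized loss. Efroni et al. also allow the initial state to vary.

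The new ingredients here are the product supermartingale of Theorem 3(b), the labels, the weighted inequality (5), and the potentials in Theorems 6 and 7. They establish exponential convergence without controlling how often any particular state is visited. Theorem 10(c) shows that such control is not available in general.

Two limitations remain. The constant $K$ can be exponential in $n$, which is unavoidable by Theorem 9(c). Also, the labels depend on $J^*$, so the bounds do not by themselves give a practical stopping test. It would be interesting to determine the rate of RTDP on each individual problem up to a constant factor, and to find conditions on ties under which the expected cost of the trials also converges exponentially fast.

## References

Barto, A., Bradtke, S., & Singh, S. (1995). Learning to act using real-time dynamic programming. *Artificial Intelligence*, *72*, 81–138.

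Bertsekas, D., & Tsitsiklis, J. (1991). An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, *16*(3), 580–595.

Bonet, B. (n.d.). New convergence results for stochastic shortest-path problems and real-time dynamic programming. Manuscript, University of California, Los Angeles.

Bonet, B. (2007). On the speed of convergence of value iteration on stochastic shortest-path problems. *Mathematics of Operations Research*, *32*(2), 365–373.

Bonet, B., & Geffner, H. (2003). Labeled RTDP: Improving the convergence of real-time dynamic programming. In *Proceedings of ICAPS-03*.

Dijkstra, E. (1959). A note on two problems in connexion with graphs. *Numerische Mathematik*, *1*, 269–271.

Efroni, Y., Ghavamzadeh, M., & Mannor, S. (2020). Online planning with lookahead policies. In *Proceedings of NeurIPS 2020*. arXiv:1909.04236.

Efroni, Y., Merlis, N., Ghavamzadeh, M., & Mannor, S. (2019). Tight regret bounds for model-based reinforcement learning with greedy policies. In *Proceedings of NeurIPS 2019*. arXiv:1905.11527.

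Koenig, S. (2001). Minimax real-time heuristic search. *Artificial Intelligence*, *129*, 165–197.

Koenig, S., & Simmons, R. (1993). Complexity analysis of real-time reinforcement learning. In *Proceedings of AAAI-93*.

Korf, R. (1990). Real-time heuristic search. *Artificial Intelligence*, *42*, 189–211.

Leclère, V. (2026). SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Strehl, A., Li, L., & Littman, M. (2006). PAC reinforcement learning bounds for RTDP and Rand-RTDP. In AAAI Workshop Technical Report WS-06-11.
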